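# One Classifier for All Decisions: The Price of Universal Robustness in Fragility-aware Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier is usually trained once, and its probabilities are then used by many decision makers with different costs. Without distributional shift nothing is lost, because the true posterior is optimal for all of them. Under shift, the best robust classifier depends on the costs. We determine the price of using a single one. Let there be $C$ classes, and let $\Lambda$ bound the ratio of the largest cost to the target expected cost. For any divergence and any fixed tolerance to shift, we construct one deterministic classifier whose best responses meet every attainable robust satisficing target, and the corresponding fragility, within a factor $O((\log\Lambda)^{(C-1)/2})$. The same holds for minimax costs over any ambiguity set. The rate is optimal for every fixed $C$, and it is optimal up to powers of $\log\log\Lambda$ already for Wasserstein shifts on the real line. When the number of actions is bounded, the factor is independent of $\Lambda$ for two and three classes, but unbounded from four classes on. In a human–AI referral workflow it is at most 32. Under Wasserstein ambiguity, the classifier is trained by linear programming.

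## 1. Introduction

Predicted probabilities are the usual interface between a classifier and the decisions it supports. One diagnostic model may serve many hospitals, each with its own costs for missed cases, false alarms, and manual review. Each hospital takes the action with the smallest predicted cost. This division of labor is justified when the data distribution is known, since the posterior is then optimal for every cost structure.

Cui et al. (2025) study what happens when the distribution may shift. They introduce the Fragility Index (FI) to measure the risk of confident misjudgment, and they train classifiers by minimizing the fragility of a surrogate loss. Their motivation is downstream cost, which they examine in a referral workflow over a range of cost ratios. Their theory links FI to this cost under stochastic dominance conditions on two given classifiers. It does not compare a trained classifier with the best robust policy for a user's own costs, and the gap can be large.

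**Example 1.** The data are a negative sample at $x=-1$ and a positive sample at $x=1$. Consider a logistic classifier with slope $w>0$, fitted without reference to the costs. Manual review costs $1$ and an automated error costs $\Lambda>2$. Reviewing every case costs $1$ under every distribution, so this policy has zero fragility at target $1$. The classifier, however, recommends an automated negative decision at $x=-(\ln\Lambda)/w$. Moving the positive sample there is a Wasserstein shift of size at most $(1+(\ln\Lambda)/w)/2$, and it raises the expected cost to at least $\Lambda/2$. The fragility of the recommended policy therefore grows at least like $\Lambda/\ln\Lambda$.

One could retrain for each user, but this gives up the purpose of a probabilistic classifier. We ask instead whether robustness can be built into the probabilities once, for all decision makers, and at what price.

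### 1.1. Contributions

- *A universal robust classifier.* For any feature space, divergence, and number of classes, one classifier serves all decision problems within a factor $O((\log\Lambda)^{(C-1)/2})$ (Theorem 1). This is an approximate, multi-class counterpart of the Huber–Strassen theorem that assumes nothing about the ambiguity set. Under Wasserstein ambiguity it is computed by linear programming (Proposition 1).

- *Matching lower bounds.* For every $C$, the rate cannot be improved, even for shifts among finitely many subpopulations. It is nearly attained under the Wasserstein distance used by Cui et al. The price can also be exponential in $C$ (Theorem 2).

- *A threshold between three and four classes.* With at most $m$ actions, the price is $\Theta(\min\{m,\sqrt{\log\Lambda}\})$ for two classes and $O(m^3)$ for three. With four classes and four actions it is unbounded (Theorems 3 and 4, Corollary 1).

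### 1.2. Notations

We write $[C]=\{1,\dots,C\}$ and use $\mathbf 1$ for the all-ones vector. Vector inequalities, powers, and logarithms are componentwise, and $\log$ has base 2. Functions of the features are measurable. Constants in $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ may depend on $C$. Throughout, $\Lambda\ge2$. All proofs are in the Appendix.

## 2. Related Literature

### 2.1. Robust Satisficing and Distributionally Robust Optimization

Robust satisficing (Long et al. 2023) and distributionally robust optimization (DRO; Kuhn et al. 2025) begin with a given loss function. So do the fragility-aware training of Cui et al. (2025) and the robust Bayes theory of Grünwald and Dawid (2004). We take the solution tailored to each loss as a benchmark, and compete with all these benchmarks at once.

### 2.2. Least Favorable Distributions

The closest classical result is due to Huber and Strassen (1973). Suppose two class-conditional laws range independently over sets bounded by 2-alternating capacities. Then one likelihood ratio yields minimax tests for all error costs. Frank and Niles-Weed (2024) obtain a related loss-independent solution for binary adversarial classification. For Wasserstein balls, Gao et al. (2018) compute robust tests for one loss at a time. Our theorem replaces exact optimality by a sharp approximation factor. In return it covers every ambiguity set and every number of classes.

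### 2.3. Omniprediction and Imprecise Forecasts

An omnipredictor is a predictor whose best responses are nearly optimal for many losses (Gopalan et al. 2022; see Noarov and Roth 2026 for recent results). In that setting the posterior is a perfect solution, and the difficulty lies in learning it. In ours the conditional law of the label can shift, and the existence of a solution is itself in question. Fröhlich and Williamson (2024) show that, under ambiguity, a precise forecast need not be optimal for all losses, and they advocate set-valued forecasts. We quantify what is lost by keeping a precise one.

### 2.4. Sources of the Techniques

With two actions and two independently shifting classes, our question is close to that of nesting near-optimal decompositions for a $K$-functional (Brudnyi and Krugljak 1991, Cwikel and Keich 2001). The upper bound in Theorem 3 uses the dyadic summation familiar from that theory, and we claim no novelty for that special case. The pooling step in Theorem 1 is in the spirit of greedy universal set cover (Jia et al. 2005). The lower bounds use parabolas modulo a prime, as in Erdős and Turán (1941), and a conflict between accuracy and robustness, as in Tsipras et al. (2019). The three-class argument was suggested by the planarity of three-dimensional staircases (Miller and Sturmfels 2005). Our proofs do not rely on results from these works.

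## 3. Fragility of Operational Cost

Let $\mathcal X$ be a measurable feature space and $\hat{\mathbb P}$ a nominal distribution on $\mathcal X\times[C]$. Let $D(\mathbb P,\hat{\mathbb P})\in[0,\infty]$ be any function with $D(\hat{\mathbb P},\hat{\mathbb P})=0$. For a bounded cost function $f\ge0$ on $\mathcal X\times[C]$, we use the loss-based FI of Cui et al. (2025, Appendix A.1):
$$
\mathrm{FI}(f;\tau)=\inf\{k>0\mid \mathbb E_{\mathbb P}[f]\le\tau+kD(\mathbb P,\hat{\mathbb P})\ \ \forall\mathbb P\}.
$$
We apply it to operational cost directly. The ranking-error version is less suited to our question, since it can be reduced by shrinking all probabilities toward one half (their Appendix A.3).

The ratio $r=\tau/k$ is the size of the shift at which the guaranteed cost doubles. We fix this *shift tolerance* $r>0$ for all users, as DRO fixes a radius, and define
$$
\mathcal R(f)=\sup_{\mathbb P}\frac{\mathbb E_{\mathbb P}[f]}{1+D(\mathbb P,\hat{\mathbb P})/r},
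\qquad\text{so that}\qquad
\mathrm{FI}(f;\tau)\le\frac\tau r\iff\mathcal R(f)\le\tau .
$$
The functional $\mathcal R$ is monotone, subadditive, and positively homogeneous, with $\mathcal R(1)=1$. Our upper bounds use only these properties. If $D$ is zero on an ambiguity set and infinite elsewhere, then $\mathcal R$ is the worst-case expectation. Thus DRO over an arbitrary set is included. We call $(\mathcal X,\hat{\mathbb P},D,r)$ a *model*.

A *decision problem* consists of a finite ordered set of actions and costs $\ell(a,y)\ge0$. A *policy* $\delta$ maps features to possibly randomized actions, and $\ell_\delta(x,y)$ denotes its expected cost at $(x,y)$. A *classifier* $p$ maps features to probability vectors. Its *best response* at $x$ is the first action minimizing $p(x)^T\ell(a,\cdot)$, and $\ell_p(x,y)$ denotes the resulting cost. Our upper bounds hold for any tie-breaking rule.

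**Definition 1 (Universal classifier).** A pair $(\ell,\tau)$ with $\tau>0$ is *admissible* if $\max\ell\le\Lambda\tau$ and some policy satisfies $\mathrm{FI}(\ell_\delta;\tau)\le\tau/r$. A classifier $p$ is *$\rho$-universal* if every admissible pair satisfies
$$
\mathrm{FI}(\ell_p;\rho\tau)\le\rho\tau/r,\qquad\text{that is,}\qquad \mathcal R(\ell_p)\le\rho\tau .
$$
The *price of universality* $\rho^*(C,\Lambda)$ is the infimum of the $\rho$ for which every model has a $\rho$-universal classifier. We write $\rho^*(C,\Lambda,m)$ when only problems with at most $m$ actions are considered.

The benchmark policy knows the costs and sees the full feature vector. The classifier does not know the costs, and its user sees only $p(x)$. Trivially $1\le\rho^*\le\Lambda$. Table 1 summarizes our bounds.

| Classes | Actions | Upper bound | Lower bound |
|---|---|---|---|
| $C\ge2$ | any number | $O((\log\Lambda)^{(C-1)/2})$ | matching |
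| $2$ | $m$ | $O(\min\{m,\sqrt{\log\Lambda}\})$ | matching |
| $3$ | $m$ | $O(m^3)$ | $1$ |
| $C\ge4$ | $C$ | $O((\log\Lambda)^{(C-1)/2})$ | $\Omega((\log\Lambda/\log\log\Lambda)^{(C-3)/2})$ |

*Table 1. The price of universality.*

## 4. Training a Universal Classifier

Rescaling costs does not change best responses, so in all upper bounds we take $\tau=1$. Define
$$
\mathcal F=\{f\mid 0\le f\le\Lambda,\ \mathcal R(f)\le1\},\qquad
G_f(\theta)=\inf_{x\in\mathcal X}\theta^Tf(x,\cdot)\quad(\theta\in\mathbb R^C_+).
$$
Every admissible problem has a policy with $\ell_\delta\in\mathcal F$. Each vector $\ell_\delta(x,\cdot)$ is an average of rows of $\ell$, so
$$
\min_a\theta^T\ell(a,\cdot)\le G_{\ell_\delta}(\theta).\tag{1}
$$

### 4.1. From Labels to Probabilities

For $H\ge1$, let $\Theta_H$ be the set of $\theta\in\{1,\tfrac12,\tfrac14,\dots\}^C$ with $\max_y\theta_y=1$ and $\min_y\theta_y\ge1/(2H)$. A *labeling* is a map $L:\Theta_H\times\mathcal X\to[C]$ with $\theta_{L(\theta,x)}\ge1/H$. Informally, $L(\theta,x)$ names a class on which some robust policy already accepts a high cost at $x$. It is then safe to lower the weight of that class.

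**Algorithm 1 (Prediction at $x$).**

1. Set $\theta=\mathbf 1$.
2. While $\max_y\theta_y=1$, halve the coordinate $L(\theta,x)$ of $\theta$.
3. Call the final vector $q$, and return $p(x)=q/\sum_yq_y$.

**Lemma 1.** *Algorithm 1 stops within $C\log(2H)$ steps. For every $x$ and $y$, there is $\theta\in\Theta_H$ with $L(\theta,x)=y$ such that every decision problem satisfies*
$$
\theta_y\,\ell_p(x,y)\le2\min_a\theta^T\ell(a,\cdot).
$$

### 4.2. Training under a General Divergence

Take $H=\Lambda+1$ and $n=|\Theta_H|$. For $\theta\in\Theta_H$ and $f\in\mathcal F$, let
$$
K(\theta)=\sup_{f'\in\mathcal F}G_{f'+1}(\theta),\qquad z_f(\theta)=\frac{G_{f+1}(\theta)}{K(\theta)}\in(0,1].
$$
The number $z_f(\theta)$ measures how much the region near $\theta$ matters to a user with benchmark $f$. Using a separate robust policy for each $\theta$ would lose a factor of order $\sum_\theta z_f(\theta)$, which can be $n$. We therefore first pool the benchmarks to which many regions matter.

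**Algorithm 2 (Training).**

1. Start with an empty list $f_1,f_2,\dots$. Call $\theta$ *open* if $\sum_i z_{f_i}(\theta)<1$, and *closed* otherwise.
2. While some $f\in\mathcal F$ has $\sum_{\theta\text{ open}}z_f(\theta)\ge\sqrt n$, append it to the list.
3. For closed $\theta$, set $g^\theta=F:=\sum_i(f_i+1)$. For open $\theta$, set $g^\theta=f+1$ for some $f\in\mathcal F$ with $z_f(\theta)\ge\frac12$.
4. Let $L(\theta,x)$ be the first $y$ maximizing $\theta_yg^\theta(x,y)$.

**Theorem 1.** *For every model and every $C\ge2$, Algorithms 1 and 2 define a $\rho$-universal classifier with*
$$
\rho\le16\,C^{3/2}\,\bigl(\log(6\Lambda)\bigr)^{(C-1)/2}.
$$

The resulting bound $\mathbb E_{\mathbb P}[\ell_p]\le\rho\tau(1+D(\mathbb P,\hat{\mathbb P})/r)$ holds for all $\mathbb P$. In particular it holds for the unknown deployment distribution, even if the costs are chosen after training.

### 4.3. Training under Wasserstein Distance

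Let $\mathcal X=\mathbb R^M$, and let $\hat{\mathbb P}$ be the empirical distribution of $(\hat x_i,\hat y_i)$, $i\in[N]$. As in Cui et al. (2025), let $D=W$ be the 1-Wasserstein distance with transport cost $\|x-\hat x\|+\gamma\mathbb I(y\ne\hat y)$. The infinitely many decision problems then reduce to a polytope in $\mathbb R^N$.

**Proposition 1.** *In this model, Algorithm 2 can be carried out by solving at most $n+2\sqrt n+1$ linear programs. Each has at most $N+n$ variables and $O(n(N+1)^C)$ constraints. Their coefficients are obtained by minimizing weighted sums of at most $C$ distances. For fixed $C$, rational data, and the $\ell_1$ or $\ell_\infty$ norm, training and prediction take polynomial time.*

## 5. Limits of Universal Classification

**Theorem 2.** *Fix $C\ge2$ and let $\Lambda$ be sufficiently large.*

*(a) There is a model with finite $\mathcal X$, in which $\mathcal R$ is a maximum of finitely many expectations, where every $\rho$-universal classifier has $\rho=\Omega((\log\Lambda)^{(C-1)/2})$. Hence*
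$$
\rho^*(C,\Lambda)=\Theta\bigl((\log\Lambda)^{(C-1)/2}\bigr).
$$

*(b) There is a Wasserstein model as in Section 4.3, with $M=1$, where $\rho=\Omega((\log\Lambda/\log\log\Lambda)^{(C-1)/2})$ is necessary.*

*(c) For $C\ge4$, there is such a Wasserstein model where problems with at most $C$ actions already force $\rho=\Omega((\log\Lambda/\log\log\Lambda)^{(C-3)/2})$.*

*In addition, $\rho^*(C,\,C16^C,\,C)\ge2^{C/2}/(23\sqrt C)$ for every $C\ge4$.*

**Remark 1 (Randomization and tuned thresholds).** These bounds hold for randomized classifiers too, up to a factor of two. For $C=2$, part (a) also holds when each user tunes the decision thresholds. In that case the obstruction lies in the ranking of the cases, so monotone recalibration cannot remove it.

## 6. Decision Problems with Few Actions

### 6.1. The Human–AI Diagnostic Workflow

The workflow of Cui et al. (2025) has two classes and three actions: an automated negative decision, manual review, and an automated positive decision. The costs are $C_{\mathrm{FN}}$ and $C_{\mathrm{FP}}$ for automated errors and $C_{\mathrm{man}}$ for review. Up to ties, the best response is their closed-form threshold policy for calibrated probabilities.

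**Theorem 3.** *For $C=2$, every model has a classifier $p$ such that every admissible pair satisfies $\mathcal R(\ell_p)\le8b\,\tau$, where $b$ is the number of positive entries of $\ell$. Moreover,*
$$
\rho^*(2,\Lambda,m)=\Theta\bigl(\min\{m,\sqrt{\log\Lambda}\}\bigr).
$$

The referral problem has $b=4$. Hence one score, used with the closed-form thresholds, is within a factor 32 of the best robust policy for all admissible costs $(C_{\mathrm{FN}},C_{\mathrm{FP}},C_{\mathrm{man}})$ at once. This contrasts with the growth in Example 1.

### 6.2. Multi-Class Classification

**Theorem 4.** *There is an absolute constant $A_0$ such that $\rho^*(3,\Lambda,m)\le A_0m^3$ for all $\Lambda$ and $m$.*

The reason is geometric. The weights $\theta$ with $G_f(\theta)\ge1$ for some $f\in\mathcal F$ lie above a staircase surface. In three dimensions, any three users who meet at a point of this surface can rely on a common robust policy, which each finds on a short list fixed in advance. By Theorem 2(c), no such argument exists in four dimensions.

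**Corollary 1.** *For every $m\ge4$, $\sup_\Lambda\rho^*(C,\Lambda,m)<\infty$ if and only if $C\le3$.*

## 7. Conclusion

Robustness can be built into a classifier before the downstream costs are known. For a fixed number of classes, the price is a power of the logarithm of error severity, and we have determined that power exactly. The price is a constant for problems with few actions and at most three classes. With many classes it can be exponential, and cost-specific training is then necessary.

Our constants are not optimized, and $A_0$ in particular is very large. Two questions remain open. One is the correct power of $\log\log\Lambda$ under Wasserstein ambiguity. The other is the exponent for square cost matrices with $C\ge4$, which lies between $(C-3)/2$ and $(C-1)/2$.

## Appendix A. Mathematical Proofs

### A.1. Proof of Lemma 1

A coordinate is halved only when it is at least $1/H$, so it stays at least $1/(2H)$. Hence the loop evaluates $L$ only on $\Theta_H$, and each coordinate is halved at most $\log(2H)$ times.

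When the loop ends, every coordinate has been halved. Let $\theta$ be the vector just before the last halving of coordinate $y$. Then $L(\theta,x)=y$, $q\le\theta$, and $q_y=\theta_y/2$. If $a^*$ is the best response at $x$, then
$$
\tfrac12\theta_y\ell(a^*,y)\le q^T\ell(a^*,\cdot)=\min_aq^T\ell(a,\cdot)\le\min_a\theta^T\ell(a,\cdot).\qquad\square
$$

### A.2. Proof of Theorem 1

*The pool is small.* Each round of Step 2 adds at least $\sqrt n$ in total to the sums $\sum_iz_{f_i}(\theta)$ of the currently open vectors. Since $z_f\le1$, each vector receives less than 2 over the rounds that begin with it open. So there are at most $2\sqrt n$ rounds. As $\mathcal R(f+1)\le2$ on $\mathcal F$, we get $\mathcal R(F)\le4\sqrt n$. At termination,
$$
\sum_{\theta\text{ open}}z_f(\theta)<\sqrt n\qquad\forall f\in\mathcal F.\tag{2}
$$

*The map $L$ is a labeling.* Each $g^\theta$ is positive and satisfies $g^\theta(x,y)\le Hg^\theta(x,y')$ for all $y,y'$. Take $y=L(\theta,x)$ and $y'$ with $\theta_{y'}=1$. Then $\theta_yg^\theta(x,y)\ge g^\theta(x,y')$, which gives $\theta_y\ge1/H$.

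*The cost bound.* If $\theta$ is closed, then $\theta^TF(x,\cdot)\ge\sum_iG_{f_i+1}(\theta)\ge K(\theta)$. If $\theta$ is open, then $\theta^Tg^\theta(x,\cdot)\ge K(\theta)/2$. Hence, for $y=L(\theta,x)$,
$$
\frac{K(\theta)}{\theta_y}\le
\begin{cases}C\,F(x,y),&\theta\text{ closed},\\ 2C\,g^\theta(x,y),&\theta\text{ open}.\end{cases}\tag{3}
$$

Let $(\ell,1)$ be admissible, with $f=\ell_\delta\in\mathcal F$. Fix $(x,y)$ and take $\theta$ from Lemma 1. By (1), $\ell_p(x,y)\le2z_f(\theta)K(\theta)/\theta_y$. With (3), this gives the pointwise bound
$$
\ell_p\le2C\,F+4C\sum_{\theta\text{ open}}z_f(\theta)\,g^\theta .
$$
Applying $\mathcal R$ and using (2), we obtain $\mathcal R(\ell_p)\le8C\sqrt n+8C\sqrt n$.

Each coordinate of a vector in $\Theta_H$ has at most $\log(4H)\le\log(6\Lambda)$ possible values, and some coordinate equals 1. So $n\le C(\log(6\Lambda))^{C-1}$. $\square$

### A.3. Proof of Proposition 1

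Let $d_i(x,y)=(\|x-\hat x_i\|+\gamma\mathbb I(y\ne\hat y_i))/r$. For $v\in\mathbb R^N_+$ with $\sum_iv_i\le N$, define
$$
f_v(x,y)=\min\Bigl\{\Lambda,\ \min_{i\in[N]}\bigl(v_i+d_i(x,y)\bigr)\Bigr\}.
$$
Integrating $f_v\le v_i+d_i$ against any coupling of $\mathbb P$ and $\hat{\mathbb P}$ gives $\mathbb E_{\mathbb P}[f_v]\le1+W(\mathbb P,\hat{\mathbb P})/r$. So $f_v\in\mathcal F$.

Conversely, let $f\in\mathcal F$ and put $v_i=\sup(f-d_i)\ge0$. Moving each sample $i$ to an arbitrary point $(x_i,y_i)$ shows that $\frac1N\sum_i(f-d_i)(x_i,y_i)\le1$. Hence $\sum_iv_i\le N$, and clearly $f\le f_v$. Since $G_f$ is monotone in $f$, Algorithm 2 may search over the functions $f_v$ only.

Set $v_0=\Lambda$ and $d_0=0$. Exchanging the minimizations gives
$$
G_{f_v+1}(\theta)=\sum_y\theta_y+\min_{(i_1,\dots,i_C)\in\{0,\dots,N\}^C}\Bigl\{\sum_y\theta_yv_{i_y}+\min_x\sum_y\theta_yd_{i_y}(x,y)\Bigr\}.
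$$
This is a minimum of $(N+1)^C$ affine functions of $v$. So each $K(\theta)$ is the value of a linear program, which also supplies $g^\theta$ for open $\theta$. Each test in Step 2 maximizes a positive combination of these concave functions. It is a linear program with one auxiliary variable per open $\theta$, and there are at most $2\sqrt n+1$ tests.

For the $\ell_1$ and $\ell_\infty$ norms, the inner minima over $x$ are linear programs as well. Prediction only evaluates the selected functions $f_v$. $\square$

### A.4. Proof of Theorem 2 and Remark 1

For a positive vector $\theta$, the *exclusion problem* $\ell^\theta$ has actions $[C]$ and costs $\ell^\theta(a,y)=\mathbb I(a=y)/\theta_y$. Its best response is the first minimizer of $p_y/\theta_y$. In a *sum* of problems, one action is chosen for each component, the costs are added, and action vectors are ordered lexicographically. The best response to a sum consists of the best responses to its components.

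**(a)** Let $d=C-1$ and $J=\lfloor(\log\Lambda)/3\rfloor$. Let $Q\ge5$ be a prime with $Q^2\le J^d$, and let $V=\{1,\dots,Q-1\}^2$.

*Weights.* For $v=(i,j)\in V$, let $u(v)\in\{0,\dots,J-1\}^d$ list the base-$J$ digits of $i+Qj$. Append $u_C(v)=0$, let $\bar u(v)$ be the mean of these $C$ numbers, and put $\theta^v_y=2^{u_y(v)-\bar u(v)}\in[2^{-J},2^J]$. The mean of $C$ numbers exceeds their minimum by at least their range divided by $C$. Hence
$$
\min_y\theta^w_y/\theta^v_y\le2^{-\|u(w)-u(v)\|_\infty/C}.\tag{4}
$$

*Blocks.* Identify $V$ with $(\mathbb F_Q^*)^2$. The *rows* are the graphs of the maps $i\mapsto\alpha i^2$, and the *columns* are the graphs of $i\mapsto\alpha i^3$, for $\alpha\in\mathbb F_Q^*$. Each family partitions $V$ into $Q-1$ blocks.

We claim that for blocks $B,B'$ and $h\in\mathbb Z^d$, at most six pairs $(v,w)\in B\times B'$ have $u(w)-u(v)=h$, unless $B=B'$ and $h=0$. Write $w-v=(\sigma,\eta)$. The vector $h$ determines the integer $\sigma+Q\eta$. Since $|\sigma|<Q$, there are at most two choices of $(\sigma,\eta)$. Let $\phi$ and $\psi$ be the monomials defining $B$ and $B'$. The first coordinate $i$ of $v$ solves $\psi(i+\sigma)-\phi(i)=\eta$ in $\mathbb F_Q$. The left side is a nonconstant polynomial of degree at most three, unless $\phi=\psi$ and $\sigma=0$. In that case $B=B'$ and $w=v$, so $h=0$. This proves the claim.

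*The model.* Let $\mathcal X=V\cup\{x_0\}$ and $Z=QC2^J$. Put $y_B=1$ for rows and $y_B=2$ for columns. The distribution $\mathbb P_B$ gives mass $\theta^v_y/Z$ to $(v,y)$ for each $v\in B$ and $y\ne y_B$. Its remaining mass is on $(x_0,1)$. Let $\mathcal R(f)=\max_B\mathbb E_{\mathbb P_B}[f]$. For each block $B$, consider the problem $\ell^B=\sum_{v\in B}\ell^{\theta^v}$.

*The benchmark.* Define a policy for $\ell^B$ as follows.

- At $w\in V$, each component $v\ne w$ takes a minimizer of $\theta^w_y/\theta^v_y$.
- At $w\in B$, component $w$ takes $y_B$.
- At $x_0$, every component takes action 2.

Under $\mathbb P_{B'}$, a pair $(v,w)\in B\times B'$ contributes at most $1/Z$ times the right side of (4). If $B=B'$, the pairs with $v=w$ contribute nothing. By the claim, the expected cost is at most
$$
\tau=A_C/Z,\qquad A_C=6\sum_{h\in\mathbb Z^d}2^{-\|h\|_\infty/C}<\infty .
$$
Also $\max\ell^B/\tau\le Q2^JZ\le CJ^d4^J\le\Lambda$ for large $\Lambda$. So each $(\ell^B,\tau)$ is admissible.

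*The classifier.* Fix $p$ and $v\in V$. At the point $v$, component $v$ takes the same action $a$ in the problems of the row and of the column containing $v$. At least one of these two blocks has $y_B\ne a$. Its problem then pays $1/Z$ for this component under its own distribution $\mathbb P_B$. Summing over $v$,
$$
\sum_B\mathbb E_{\mathbb P_B}[\ell^B_p]\ge(Q-1)^2/Z.\tag{5}
$$
There are $2(Q-1)$ blocks, so
$$
\rho\ge\frac{Q-1}{2A_C}.\tag{6}
$$
By Bertrand's postulate we may take $Q\ge J^{d/2}/2$. Together with Theorem 1, this proves (a). Inequality (5) is preserved under averaging, so it covers randomized classifiers.

For tuned thresholds with $C=2$, give each point $v$ a twin at which the values of $y_B$ for rows and columns are exchanged. This at most doubles $Z$ and $A_C$. Allow each component of each problem to take action 1 on an arbitrary lower interval of values of $p_1$. To avoid both payments, the row needs $p_1$ to be strictly smaller at $v$ than at its twin, while the column needs the reverse. So (5) still holds.

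**(b)** For integers $k,S\ge1$, some value of the coordinate sum is shared by at least $(S+1)^{k-1}/k$ vectors in $\{0,\dots,S\}^k$. Take $k=C$, and set
$$
\nu=\Bigl\lfloor\sqrt{(S+1)^{k-1}/k}\Bigr\rfloor,\qquad n=\nu^2 .
$$
Choose $n$ vectors $j$ with equal sums, and let $\Theta$ consist of the vectors with coordinates $\theta_y=n^{2j_y}$. For distinct $\theta,\theta'\in\Theta$, there is then a class $y(\theta,\theta')$ at which $\theta'_y/\theta_y\le n^{-2}$.

*The model.* For $\theta\in\Theta$, name the classes 1 and 2 as $y^-$ and $y^+$ so that $\theta_{y^-}\le\theta_{y^+}$. Take two sites $x_\theta,x'_\theta\in\mathbb R$ at distance $1/(\nu\theta_{y^-})$, and place samples as follows.

- At $x_\theta$, put $\theta_{y^+}$ samples of class $y^+$, and $\nu\theta_y$ samples of each class $y\ge3$.
- At $x'_\theta$, put $\nu\theta_{y^-}$ samples of class $y^-$.

Space the pairs of sites so that $\mathbb R$ splits into intervals $I_\theta$, with both sites of $\theta$ at distance at least $\nu$ from the complement of $I_\theta$. The sample size is $N\le C\nu n^{2S+1}$. Set $\gamma=\nu$, $r=1/N$, and $\tau=2/N$.

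The problems are the $\ell^\theta$ and $\ell^{\rm all}=\nu^{-1}\sum_\theta\ell^\theta$. All their costs are at most $\nu$. So moving a sample out of its interval, or changing its label, raises its cost by no more than the transport cost.

*The benchmarks.* For $\ell^\theta$, take $y^+$ on $I_\theta$ and $y(\theta,\theta')$ on each other interval $I_{\theta'}$. The total cost over the samples is at most $1+n\nu n^{-2}\le2$. Moves within an interval do not change it.

For $\ell^{\rm all}$, use the same actions, except that component $\theta$ takes $y^-$ at the points of $I_\theta$ that are closer to $x_\theta$ than to $x_\theta'$. The total cost over the samples is at most $\nu^{-1}n^2\nu n^{-2}=1$. A move within $I_\theta$ raises the cost of a sample by at most $1/(\nu\theta_{y^-})$, and only if its length is at least half that number.

In both cases the expected cost under any $\mathbb P$ is at most $2/N+2W(\mathbb P,\hat{\mathbb P})=\tau(1+W(\mathbb P,\hat{\mathbb P})/r)$. So the problems are admissible when $\Lambda\ge Cn^{2S+2}$.

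*The classifier.* Let $a_\theta$ be the best response to $\ell^\theta$ at $x_\theta$.

Suppose $a_\theta\ne y^+$ for some $\theta$. Move all samples from $x'_\theta$ to $x_\theta$. This shift has size at most $r$, and the expected cost of $\ell^\theta_p$ becomes at least $\nu/N$. Hence $\mathcal R(\ell^\theta_p)\ge\nu\tau/4$.

Otherwise $a_\theta=y^+$ for all $\theta$. Then $\mathbb E_{\hat{\mathbb P}}[\ell^{\rm all}_p]\ge n/(\nu N)=\nu\tau/2$.

Thus $\rho\ge\nu/4$. For a randomized classifier, splitting according to whether some event $\{a_\theta\ne y^+\}$ has probability at least $\frac12$ gives $\rho\ge\nu/8$. Finally, $\log(Cn^{2S+2})=O(S\log S)$, so we may take $S=\Omega(\log\Lambda/\log\log\Lambda)$. This proves (b).

**(c)** Repeat the construction with $j_1=j_2=0$ and $k=C-2$ free coordinates. Take $y^-=1$ and $y^+=2$. Replace $\ell^{\rm all}$ by the problem with actions $\{1,2\}$ and costs $\mathbb I(a=y)/\nu$.

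Its benchmark takes action 1 at the points of each $I_\theta$ that are closer to $x_\theta$ than to $x'_\theta$, and action 2 elsewhere. This policy has zero nominal cost and obeys the same bound on moves. If $a_\theta=2$, then $p_2(x_\theta)<p_1(x_\theta)$, so the new problem also takes action 2 at $x_\theta$. Hence $\rho\ge\nu/4$ as before, and every problem has at most $C$ actions. This proves (c).

For the last assertion, take $S=1$. Then $Cn^4\le C16^C$ and $\nu\ge\frac12\sqrt{2^{C-3}/C}$. $\square$

### A.5. Proof of Theorem 3

*Construction.* Let $\Gamma=\{1,\frac12,\dots,2^{-J}\}^2$ with $J=\lceil\log(4\Lambda)\rceil$. Let $U$ be the set of $\theta\in\Gamma$ with $G_f(\theta)\ge1$ for some $f\in\mathcal F$. Taking $f\equiv1$ shows that $U$ contains every vector with a coordinate equal to 1. Let $T$ be the set of minimal elements of $U$, and fix a witness $f^t$ for each $t\in T$. Distinct elements of $T$ differ in both coordinates.

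Given $x$, start from $\theta=(1,1)$. While $\theta\in U$, take the first $t\in T$ with $t\le\theta$ and the first $y$ with $t_yf^t(x,y)\ge\frac12$, and halve $\theta_y$. Before the halving, $\theta_y\ge t_y\ge1/(2\Lambda)$, so the process stays in $\Gamma$. It ends at some $q\notin U$, after both coordinates have been halved. Let $p(x)$ be proportional to $q$.

*Upper bound.* Let $(\ell,1)$ be admissible and $c=\ell_p(x,y)>0$. By (1) and $q\notin U$, we have $cq_y<1$. So the element $t$ used at the last halving of $y$ has $t_y\le2q_y<2/c$. It also satisfies $c\le2ct_yf^t(x,y)$. Hence $c\le F_{y,c}(x,y)$, where
$$
F_{y,c}=2c\sum_{t\in T:\ t_y<2/c}t_yf^t .
$$
The numbers $t_y$ in this sum are distinct powers of two, so they add up to less than $4/c$. Thus $\mathcal R(F_{y,c})\le8$. Summing over the at most $b$ pairs $(y,c)$ gives $\mathcal R(\ell_p)\le8b\le16m$. Theorem 1 supplies the bound $O(\sqrt{\log\Lambda})$.

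*Lower bound.* In the proof of Theorem 2(a) with $C=2$, order the $Q-1$ components of $\ell^B$ by their distinct ratios $\theta^v_1/\theta^v_2$. Every best response, and every action of the benchmark, takes action 2 on an initial segment and action 1 on the rest. We may therefore delete all but these $Q$ actions. Now apply (6) with the largest prime $Q\le\min\{m,\lfloor(\log\Lambda)/3\rfloor^{1/2}\}$. If this minimum is below 10, the bound $\rho^*\ge1$ suffices. $\square$

### A.6. Proof of Theorem 4

We work with exponents. Let $J=\lceil\log(36\Lambda^2)\rceil$, let $I=\{-J,-J+1,\dots\}$, and define
$$
U=\{t\in I^3\mid G_f(2^t)\ge1\text{ for some }f\in\mathcal F\}.
$$
This set is closed upward and contains every point with a nonnegative coordinate. Fix a witness $f^t$ for each $t\in U$.

For $v\in I^3$ and $z\in[3]$, let $\pi_z(v)$ be the lowest point of $U$ on the line through $v$ in direction $z$. It depends only on the other two coordinates of $v$. For an integer $d\ge0$, a *$d$-move* replaces $v$ either by some $\pi_z(v)$, or by a point of $I^3$ within sup-distance $2d+1$ of $v$. We call the second kind a *shift*.

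A *query* is a pair $(y,s)\in[3]\times U$. Its *list* $\mathcal L(y,s)$ consists of the $t\in U$ such that $d=s_y-t_y\ge0$ and $t$ is reachable from $s$ in at most four $d$-moves. Counting moves gives
$$
\sum_{t\in\mathcal L(y,s)}2^{t_y-s_y}\le A:=\sum_{d\ge0}2^{-d}\bigl((4d+3)^3+3\bigr)^4<\infty.\tag{7}
$$

Call $u\in U$ a *boundary point* if $u-\mathbf 1\in I^3\setminus U$. A query $(y,s)$ is *active at* $u$ if $s\le u+j\mathbf 1$, where $j=s_y-u_y$. In that case $j\ge0$, because $u-\mathbf 1\notin U$.

**Lemma A.1.** *If $(1,s^1)$, $(2,s^2)$, and $(3,s^3)$ are active at a boundary point $u$, then their lists have a common element.*

*Proof.* Let $j_y=s^y_y-u_y$. Let $l_y=\min_{z\ne y}(u_z-s^y_z)$, attained at the coordinate $z(y)$. Activity gives $l_y\ge-j_y$. We use two observations.

(i) If $v\in U$ and $t=\pi_2(\pi_3(v))$, then $t\le v$, $t_1=v_1$, and $\pi_2(t)=\pi_3(t)=t$. The last equality holds because lowering the second coordinate cannot lower the least feasible third coordinate.

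(ii) Let $t$ be as in (i), let $y\in\{2,3\}$, and let $d=s^y_y-t_y\ge0$. Suppose at most two $d$-moves lead from $s^y$ to a point within $2d+1$ of $t$ in coordinates $1$ and $y$. Then $t\in\mathcal L(y,s^y)$. Indeed, a shift matches these two coordinates, and a projection in the remaining direction gives $t$.

*Case 1: $l_y>j_y$ for some $y$.* Among such indices choose one with the largest $l_y$, and rename it 1. Write $l=l_1>j_1\ge0$, and set $t=\pi_2(\pi_3(s^1))$. By (i), $t\in\mathcal L(1,s^1)$, and
$$
t_1=u_1+j_1,\qquad t_2\le u_2-l,\qquad t_3\le u_3-l .
$$
Fix $y\in\{2,3\}$. Then $d=s^y_y-t_y\ge j_y+l$. By the choice of index 1, $|l_y|\le\max\{j_y,l\}\le d$.

If $z(y)=1$, then $|s^y_1-t_1|=|l_y+j_1|\le2d$, and (ii) applies to $s^y$ itself.

Otherwise $\{y,z(y)\}=\{2,3\}$. Shift the last two coordinates of $s^y$ to $(u_2-1,u_3-1)$, a distance of at most $d+1$, and apply $\pi_1$. The new first coordinate is at least $u_1$, because $u-\mathbf 1\notin U$. It is at most $t_1$, because $(t_1,u_2-1,u_3-1)\ge t$. So it is within $j_1\le d$ of $t_1$. Also $|u_y-1-t_y|\le d$. Hence (ii) applies.

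*Case 2: $|l_y|\le j_y$ for all $y$.* Pass from $u$ to $u-\mathbf 1$ by lowering one coordinate at a time. Some step leaves $U$. Let $w$ be the point before this step, and rename the lowered coordinate 1. Then $u-\mathbf 1\le w\le u$, $w_1=u_1$, and $\pi_1(w)=w$. Name the other two coordinates so that $z(1)=2$, and set $t=\pi_2(\pi_3(u))$.

For the first query, $d=j_1$. Shifting the first two coordinates of $s^1$ to $(u_1,u_2)$ and then applying $\pi_3$ and $\pi_2$ gives $t$.

For $y\in\{2,3\}$, we have $d=s^y_y-t_y\ge j_y$. If $z(y)=1$, then $|s^y_1-t_1|\le j_y\le d$, and (ii) applies to $s^y$ itself. Otherwise, shift the last two coordinates of $s^y$ to $(w_2,w_3)$, a distance of at most $d+1$, and apply $\pi_1$ to reach $w$. Since $w_1=t_1$ and $|w_y-t_y|\le d+1$, (ii) applies again. $\square$

*The labeling.* Say that a query $(y,s)$ is *served at* $x$ if some $t\in\mathcal L(y,s)$ satisfies
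$$
2^{t_y}f^t(x,y)\ge\tfrac13.\tag{8}
$$
For every boundary point $u$ and every $x$, there is a class $y$ all of whose active queries at $u$ are served at $x$. Otherwise, choose an unserved active query for each class, and take the common element $t$ from Lemma A.1. Since $G_{f^t}(2^t)\ge1$, inequality (8) holds for some $y$, which is a contradiction.

Let $H=3\Lambda$ and $\theta\in\Theta_H$. Let $\kappa$ be the largest integer with $G_f(2^{-\kappa}\theta)\ge1$ for some $f\in\mathcal F$. Then $1\le2^\kappa\le3\Lambda$. So $u=\log\theta-\kappa\mathbf 1$ satisfies $u-\mathbf 1\in I^3$, and it is a boundary point. Define $L(\theta,x)$ to be the first class $y$ all of whose active queries at $u$ are served at $x$.

The query $(y,u)$ is active at $u$, so (8) holds for some $t$ with $t_y\le u_y$. Hence $\theta_y\ge2^{t_y}\ge1/(3\Lambda)$, and $L$ is a labeling. It is measurable because there are only countably many queries. Let $p$ be the output of Algorithm 1.

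*The cost bound.* Let $(\ell,1)$ be admissible with at most $m$ actions, and let $c=\ell_p(x,y)>0$. Take $\theta$ from Lemma 1, let $u$ be its boundary point, and put $\theta'=6\theta/(c\theta_y)$. Lemma 1 gives $\theta'^T\ell(a,\cdot)\ge3$ for every action $a$. So each action has a class $z$ with $\theta'_z\ell(a,z)\ge1$.

Define $s\in I^3$ as follows.

- Set $s_y=\lceil\log(6/c)\rceil$.
- For $z\ne y$, let $c_z$ be the smallest entry in column $z$ of $\ell$ with $\theta'_zc_z\ge1$, and set $s_z=\lceil\log(1/c_z)\rceil$. If there is no such entry, set $s_z=-J$.

Each action then has a class $z$ with $2^{s_z}\ell(a,z)\ge1$. By (1), $s\in U$.

Since $\theta'\ge\Lambda^{-2}\mathbf 1$, we have $s\le\lceil\log\theta'\rceil$, with equality in coordinate $y$. The vector $\log\theta'-u$ is a multiple of $\mathbf 1$, and $u$ is integral. Therefore $(y,s)$ is active at $u$. As $L(\theta,x)=y$, it is served at $x$. Combining (8) with $c\le12\cdot2^{-s_y}$ yields
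$$
\ell_p(x,y)\le36\sum_{t\in\mathcal L(y,s)}2^{t_y-s_y}f^t(x,y).
$$
For a given $\ell$, at most $3m(m+1)^2$ queries arise in this way. Summing over them and using (7), we obtain $\mathcal R(\ell_p)\le108A\,m(m+1)^2$. $\square$

### A.7. Proof of Corollary 1

Theorems 3 and 4 give boundedness for $C\le3$. Theorem 2(c) gives unboundedness for four classes and four actions. For $C>4$, add classes that have no samples and zero cost under every action. The proof of Theorem 2(c) is unchanged. $\square$
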